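# Linear Streaming Bandit: The Pass Complexity of Instance-Optimal Best Arm Identification

Claude

*Autonomous unpublished manuscript*

## Abstract

In the Linear Streaming Bandit of Shao and Fang (2025), $K$ arms with $d$-dimensional profiles arrive in a stream, and only stored arms can be pulled. We determine how much sample budget this restriction costs in Fixed-Budget Best Arm Identification. The benchmark is the optimal experimental design for the instance, and we call the multiplicative loss the *price*. For arbitrarily long streams and polynomial arm memory, the price is infinite with one pass, $\exp(\tilde\Theta(d))$ with two passes, and $\tilde\Theta(d)$ with any fixed number of passes from three on. For streams of length $K$ whose profiles may be recorded, $\Theta(\ln K/\ln P)$ passes are necessary and sufficient to reach price $P$. This holds for $P$ between $\ln^3K$ and a small power of $d$, and for every arm memory between $d$ and $\sqrt K$. The matching algorithm holds one arm and, given the complexity of the instance, reaches a constant price in $O(\ln K)$ passes regardless of the gaps.

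## Introduction

A streaming bandit algorithm sees its arms one at a time and can pull only the few that it keeps. Shao and Fang (2025) observed that arms often come with profiles, such as the resumes of job applicants, and proposed a model in which rewards are linear in these profiles. They gave two algorithms for Fixed-Budget Best Arm Identification (BAI): SPC, which uses one pass, and G-MP-SE, which needs at least three. They left lower bounds open.

Their error exponents depend on the instance through $d/\Delta^2$, where $\Delta$ is the smallest gap. This misses a main benefit of linear structure. Two nearly identical finalists may be hard to separate by pulling them, yet easy to separate by pulling a poor arm that exaggerates their difference. The complexity $H$ of Soare, Lazaric, and Munos (2014) accounts for such arms, and it can be smaller than $d/\Delta^2$ by any factor.

A stream makes these informative arms hard to use. The algorithm must keep them before it knows which comparisons matter, and it must keep the finalists before it has compared them. We ask how many passes are needed to overcome this difficulty.

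Our contributions are as follows.

- We determine the price of every fixed number of passes on arbitrarily long streams (Theorem 1). Three passes are necessary for a price polynomial in $d$. Any constant number of further passes saves only logarithmic factors.
- We determine, up to a constant factor, the number of passes needed to reach a target price on a stream of length $K$ (Theorem 2). Raising the arm memory from $d$ to $\sqrt K$ does not change its order.
- We give an algorithm with price $O(K^{4/(B-2)})$ in $B$ passes on every arm set (Theorem 4). Besides penalizing arms that look bad, it penalizes arms that are geometrically central among the plausible ones.

## Related Work

**Streaming Multi-Armed Bandit.** Assadi and Wang (2020) initiated streaming BAI, and later ruled out instance-sensitive sample complexity in one pass (Assadi and Wang 2022). When $\Delta$ is unknown, about $\ln(1/\Delta)$ passes are sufficient and necessary (Jin et al. 2021; Assadi and Wang 2024). The closest result to Theorem 2 is due to Karpov and Wang (2025). For unstructured arms and known $\Delta$, they show that near-optimal instance-sensitive sample complexity takes $\ln K$ passes, up to a $\ln\ln K$ factor. Viewed as linear bandits, these hard instances have $d=K$, so they give no bound once the memory holds $d$ arms. Our lower bounds allow memory far larger than $d$, and dimension polylogarithmic in $K$.

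**Linear Bandit.** With unit Gaussian noise, every algorithm that is correct with probability $1-\delta$ needs $H\ln(1/(2.4\delta))$ samples in expectation (Fiez et al. 2019). Their algorithm RAGE approaches this bound in about $\ln(1/\Delta)$ rounds, and Jin, Zhang, and Zhou (2025) reduce the number of rounds on favorable instances. Katz-Samuels et al. (2020) give a fixed-budget counterpart. These algorithms do not need to know $H$. Ours does, but neither its number of rounds nor its loss depends on the gaps. The batch lower bounds of Tuynman and Degenne (2025) rely on uncertainty about $H$, whereas ours hold when it is given.

**Streaming Geometry.** Chan (2006) approximates directional widths in space independent of the stream length. Agarwal and Sharathkumar (2015) and Woodruff and Yasuda (2022) use nearly orthogonal vectors to show that small summaries lose a polynomial in $d$. Our two-pass construction starts from that idea, compounds the loss, and controls the pulls made during the scan.

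## Problem Setup

**Notation.** A *design* $\lambda$ is a probability distribution on arms. We write
$$V(\lambda)=\sum_a\lambda_a aa^T,\qquad \|y\|_\lambda=\sup\{\langle y,x\rangle: x^TV(\lambda)x\le 1\}.$$
Thus $\|y\|_\lambda^2=y^TV(\lambda)^{-1}y$ when the inverse exists, and $\|a\|_\lambda^2\le1/\lambda_a$. For a set $\mathcal S$ of arms, let $w_{\mathcal S}(x)=\max_{a\in\mathcal S}|\langle a,x\rangle|$. We write $w$ when $\mathcal S$ is the whole stream. Inverses are taken on the span of the arms.

### Linear Streaming Bandit

There are at most $K$ arms, with profiles $a\in\mathbb R^d$, where $d\ge2$ and $\|a\|_2\le L$. Pulling $a$ returns $\mu_a=\langle a,\theta\rangle$ plus conditionally $\sigma$-subGaussian noise, where $\|\theta\|_2\le S$. Profiles may repeat, but the best arm $a^*$ is unique. Let $\Delta_a=\mu_{a^*}-\mu_a$.

An algorithm makes at most $B$ passes and $T$ pulls, and holds at most $M$ arms. It may pull or output only an arm that it holds. A discarded arm is unavailable until it is read again.

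All other storage is *side memory*. We do not restrict it in the definitions, and we state how much each algorithm uses. Our lower bounds hold for randomized algorithms with unlimited side memory. They use Gaussian noise and an order that is fixed in advance and identical in all passes.

### The Price of Streaming

The complexity of an instance is
$$H=\min_\lambda\max_{a\ne a^*}\frac{\|a^*-a\|_\lambda^2}{\Delta_a^2}.$$
We denote a minimizer by $\lambda^*$.

Call $P$ *achievable* if for each $h>0$ there are an algorithm and constants $C,T_0$ such that
$$\mathbb P(\hat a\ne a^*)\le C\exp\Big(-\frac{T}{P\sigma^2h}\Big)$$
for all $T\ge T_0$, all instances with $H\le h$, and all orders. The constants may depend on $h$ and the model parameters, but not on $T$ or the instance. The *price* $P_B=P_B(d,K,M)$ is the infimum of the achievable values.

Without the streaming restriction, the price is at most an absolute constant, by Theorem 4. Any growth of $P_B$ is therefore caused by the stream.

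Our first theorem concerns the regime of Shao and Fang, in which memory stays fixed as the stream grows. Let $\bar P_B=\sup_KP_B$.

**Theorem 1.** *Let $d^2+d\le M\le d^{O(1)}$, and let $d$ be sufficiently large. Then*
$$\bar P_1=\infty,\qquad e^{\Omega(d/\ln d)}\le\bar P_2\le e^{O(d)},$$
*and for $3\le B\le\sqrt d$,*
$$\Omega\Big(\frac{d}{B^2\ln^3d}\Big)\le \bar P_B\le O(d).$$
*The upper bounds use side memory independent of $K$ and need no knowledge of $h$.*

**Theorem 2.** *Let $K$ exceed an absolute constant, $d\le M\le\sqrt K$, and $\ln^3K\le P\le d^{1/13}$. The least $B$ with $P_B\le P$ satisfies*
$$\frac{\ln K}{50\ln P}\le B\le\frac{5\ln K}{\ln P}.$$

**Remark.** In particular, when $\ln K=d^{o(1)}$, instance optimality up to polylogarithmic factors takes $\Theta(\ln K/\ln\ln K)$ passes. If the algorithm only has to name the best arm, one further pass retrieves it. Our lower bounds for $B+1$ passes therefore apply to naming in $B$ passes.

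## Fixed-Budget Best Arm Identification

### Algorithms with Few Passes

These algorithms combine standard tools. They choose their pulls without looking at rewards and compute the least-squares estimate $\hat\theta$. Their last pass retrieves the arm maximizing $\langle a,\hat\theta\rangle$.

**Theorem 3.** *For $T$ at least a polynomial in $d$, the error probability can be made at most $5^d\exp(-T/(P\sigma^2H))$ in each of the following cases.*

*(a) $B=2$, $M=d^2+d$ and $P=16d\cdot225^d$, with side memory polynomial in $d$.*

*(b) $B=3$, $M=2$ and $P=64d$, with side memory depending only on $d$.*

*(c) $M=2$ and a side memory of $O(d^2)$ real numbers, with $P=O(d^2)$ for $B=3$ and $P=O(d\ln d)$ for $B=4$.*

**Lemma 1.** *Suppose the pulls do not depend on rewards and $V=\sum_ta_ta_t^T\succeq n\,aa^T$ for every arm $a$. Then the error probability is at most $5^d\exp(-n/(8\sigma^2H))$.*

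*Proof.* Averaging gives $V\succeq nV(\lambda^*)$, so $(a^*-a)^TV^{-1}(a^*-a)\le H\Delta_a^2/n$. An error thus forces $\|V^{1/2}(\hat\theta-\theta)\|_2\ge\sqrt{n/H}$. This vector is $\sigma$-subGaussian in each unit direction. Take a union bound over a $1/2$-net of the sphere of size at most $5^d$. □

The next lemma uses a doubling rule in the style of Chan (2006).

**Lemma 2.** *One pass with $O(d^2)$ numbers computes $p_1,\dots,p_d$ such that, for all $x$,*
$$|\langle p_j,x\rangle|\le3^{j-1}w(x),\qquad w(x)\le2\sum_j5^{j-1}|\langle p_j,x\rangle|.$$
*With $d^2+d$ arms of memory, it can also retain a set $\mathcal S$ with $w\le15^dw_{\mathcal S}$.*

*Proof.* Feed the arms to level 1 of $d$ levels. Level $j$ holds a pivot $p$, initially zero, and treats an input $v$ according to the $j$-th coordinates.

- If $|v[j]|>2|p[j]|$, it forwards $p-(p[j]/v[j])v$ and makes $v$ the pivot.
- Otherwise it forwards $v-(v[j]/p[j])p$, with $0/0=0$.

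Let $p_j$ be the final pivot, and let $w_j(x)$ be the maximum of $|\langle v,x\rangle|$ over the inputs to level $j$. Then $w_1=w$ and $w_{j+1}\le3w_j$, which gives the first inequality.

Each replaced pivot is a forwarded vector plus a multiple of the next pivot, with coefficient at most $1/2$ in absolute value. So every pivot satisfies $|\langle p,x\rangle|\le2w_{j+1}(x)+|\langle p_j,x\rangle|$. Hence $w_j(x)\le5w_{j+1}(x)+2|\langle p_j,x\rangle|$. Vectors forwarded by level $j$ vanish on the first $j$ coordinates, so $w_{d+1}=0$. The second inequality follows.

A vector at level $j$ is a combination of arms with coefficient $\ell^1$-norm at most $3^{j-1}$. Passing to a basic solution reduces it to $d$ of those arms without increasing this norm. Keep such arms for the $d$ pivots and for the vector in transit. Then $|\langle p_j,x\rangle|\le3^{j-1}w_{\mathcal S}(x)$, which gives the last claim. □

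*Proof of Theorem 3.* Every set $\mathcal S$ has a design $\lambda$ on at most $d^2$ of its arms with $w_{\mathcal S}(x)^2\le d\,x^TV(\lambda)x$ (Kiefer and Wolfowitz 1960). If $w\le Dw_{\mathcal S}$, pull each arm $\lceil T\lambda_a/2\rceil$ times. Lemma 1 then gives $P=16dD^2$. Part (a) follows from Lemma 2.

For (b), Chan (2006) maintains in one pass a subset of a point stream that preserves all directional widths within a factor 2, in space depending only on $d$. Apply this in side memory to the points $\pm a$. This gives $D=2$, and the pulls are made in the second pass.

For (c), call $U$ a *$\Gamma$-sketch* if $2x^TUx\le w(x)^2\le\Gamma x^TUx$ for all $x$. By Lemma 2, $9^{-d}\sum_jp_jp_j^T$ is a $225^d$-sketch.

Given a sketch, scan the stream with the online selection rule used by Woodruff and Yasuda (2022). Start from $W=0$. Whenever $a^T(U+W)^{-1}a>1$, select $a$ and add $aa^T$ to $W$. At the end $w(x)^2\le x^T(U+W)x$, and hence $w(x)^2\le2x^TWx$. If $m$ arms were selected, then
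$$2^m\le\frac{\det(U+W)}{\det U}\le(1+m\Gamma/d)^d,$$
so $m\le\bar m:=\lfloor2d\log_2(2\Gamma)\rfloor$.

Pulling each selected arm $\lfloor T/\bar m\rfloor$ times gives $P=32\bar m=O(d^2)$. Alternatively, $W/(2\bar m)$ is a $4\bar m$-sketch, and repeating the selection with it gives $P=O(d\ln d)$. □

### A Multi-Pass Algorithm

Algorithm 1 has the schedule of G-MP-SE: one pass to read profiles, $r=B-2$ passes to sample, and one pass to retrieve the answer. It holds one arm. Unlike the algorithms above, it records all profiles in side memory, and it takes $h$ as input.

Its design maximizes a weighted sum of log-precisions over pairs of arms. This is a compound criterion in the sense of Läuter (1974), and we use its proportional fairness property (Kelly 1997). No other design, including $\lambda^*$, can be much more precise on many pairs. We will deduce that $a^*$ is an outlier among the arms that the data fail to reject. Few arms can be outliers at once. Multiplicative weights (Littlestone and Warmuth 1994) then make the procedure robust to bad rounds.

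---

**Algorithm 1: Fair-Design Reweighting (FDR)**

**Input:** budget $T$, number of rounds $r$, complexity bound $h$.

1. Set $Q=16K^{4/r}$ and $t=1/(4\sqrt{Qh})$. In the first pass, record the set $Z$ of distinct profiles. Set $\nu(z)=1$ for all $z\in Z$.
2. In each of the next $r$ passes:
   - Give each unordered pair of distinct profiles the weight $\nu(z)\nu(z')$. Let $\Phi$ be the total weight of all pairs.
   - Choose $\lambda$ maximizing $\sum_{\{z,z'\}}\nu(z)\nu(z')\ln\|z-z'\|_\lambda^{-2}$. Write $\rho(z,z')=\|z-z'\|_\lambda$.
   - Pull each profile $z$ exactly $\lceil T\lambda_z/(2r)\rceil$ times. Compute $\hat\theta$ from these pulls.
   - Let $Z'=\{z:\langle\hat\theta,z'-z\rangle\le t\rho(z,z')\text{ for all }z'\in Z\}$.
   - Say that a pair $\{z',z''\}\subseteq Z'$ *encloses* $z$ if $\rho(z',z'')\ge\max\{\rho(z,z'),\rho(z,z'')\}$. Let $Z''$ consist of those $z\in Z'$ whose enclosing pairs have total weight at most $\Phi/Q$.
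   - Divide $\nu(z)$ by $Q$ for every $z\notin Z''$.
3. In the last pass, retrieve and output an arm of largest weight.

---

**Theorem 4.** *If $H\le h$ and $T\ge2rd^2$, then FDR errs with probability at most*
$$(32K)^{r/4}\exp\Big(-\frac{T}{4096\,K^{4/r}\sigma^2h}\Big).$$
*Hence $P_B\le4096\,K^{4/(B-2)}$ for all $B\ge3$ and $M\ge1$.*

*Proof.* **Step I. The design is competitive on most pairs.** For $y\neq0$, the function
$$f_y(\lambda)=\|y\|_\lambda^{-2}=\inf\{x^TV(\lambda)x:\langle y,x\rangle=1\}$$
is concave and upper semicontinuous. So the maximizer $\lambda$ exists, and comparison with the uniform design shows that $\rho$ is finite.

Compare $\lambda$ with $(1-\epsilon)\lambda+\epsilon\lambda^*$. By optimality and concavity,
$$\sum_{\{z,z'\}}\nu(z)\nu(z')\ln\Big(1-\epsilon+\epsilon\frac{\rho(z,z')^2}{\|z-z'\|_{\lambda^*}^2}\Big)\le0.$$
Dividing by $\epsilon$ and letting $\epsilon\downarrow0$ gives
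$$\sum_{\{z,z'\}}\nu(z)\nu(z')\frac{\rho(z,z')^2}{\|z-z'\|_{\lambda^*}^2}\le\Phi.\tag{1}$$

**Step II. A good round spares the best arm.** Call a round *good* if $|\langle\hat\theta-\theta,a^*-z\rangle|\le t\rho(a^*,z)$ for all $z$. Given the past, a round is bad with probability at most
$$\delta:=2K\exp\big(-T/(64rQ\sigma^2h)\big).$$
In a good round, $a^*\in Z'$, and each $z\in Z'$ has $\Delta_z\le2t\rho(a^*,z)$. If $\{z',z''\}$ encloses $a^*$, then
$$\|z'-z''\|_{\lambda^*}\le\sqrt h(\Delta_{z'}+\Delta_{z''})\le4t\sqrt h\,\rho(z',z'')=\rho(z',z'')/\sqrt Q.$$
By (1), such pairs have total weight at most $\Phi/Q$. Thus $a^*\in Z''$.

**Step III. Every round shrinks $\Phi$.** Let $E_1,E_2,E_3$ be the elementary symmetric polynomials of $(\nu(z))_{z\in Z''}$. Sum $\nu(z)\nu(z')\nu(z'')$ over all $z\in Z''$ and all pairs $\{z',z''\}\subseteq Z''$ enclosing $z$. By the definition of $Z''$, the sum is at most $E_1\Phi/Q$.

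Each pair encloses its two endpoints, which contributes $E_1E_2-3E_3$. The longest side of each triangle encloses the opposite vertex, which contributes at least $E_3$. Since $3E_3\le E_1E_2$, the sum is at least $E_1E_2/3$. Therefore $E_2\le3\Phi/Q$.

Every pair not contained in $Z''$ loses a factor of at least $Q$. So the new value of $\Phi$ is at most $4\Phi/Q$.

**Step IV. Counting bad rounds.** After $r$ rounds, $\Phi<K^2(4/Q)^r=Q^{-r/2}$. If there were $j$ bad rounds and the output is wrong, two profiles have weight at least $Q^{-j}$. Then $\Phi\ge Q^{-2j}$, so $j>r/4$. This has probability at most $2^r\delta^{r/4}$, which is the stated bound. □

## Lower Bounds

Throughout this section, $M\ge d$ and
$$s=\lceil\log_2(4BM)\rceil,\qquad N=2^s.$$
We may assume that the algorithm completes all its passes.

Each proof constructs a finite family of instances with $H\le h$. For every algorithm and every $T$, some member has error probability at least $c\,e^{-\beta T/\sigma^2}$, with $c>0$ independent of $T$. This implies $P_B\ge1/(\beta h)$. Rescaling all profiles or all parameters leaves $\beta h$ unchanged, so we may ignore the bounds $L$ and $S$.

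### Two Tools

Index the instances by $\omega$. In a *reference experiment*, we draw $\omega$ uniformly and present its stream. However, we draw the $t$-th reward from $\mathcal N(m_t,\sigma^2)$, where $m_t$ is determined by $\omega$, the history and $a_t$. The *cost* of that pull is $(\mu_{a_t}-m_t)^2$.

**Lemma 3.** *Fix a point of the last pass after the best arm has been read. Suppose that in the reference experiment, with probability at least $p$, the best arm is not in memory at this point and the total cost so far is at most $\beta T$. Then some instance has error probability at least $p^2e^{-\beta T/\sigma^2}$.*

*Proof.* Fix an $\omega$ for which this event $E$ has reference probability $\mathbb P'(E)\ge p$. We may set $m_t=\mu_{a_t}$ after the fixed point. Let $r_t$ be the rewards, and put
$$X=\sum_t\frac{(\mu_{a_t}-m_t)(r_t-m_t)}{\sigma^2},\qquad Y=\sum_t\frac{(\mu_{a_t}-m_t)^2}{\sigma^2}.$$
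Then $d\mathbb P/d\mathbb P'=e^{X-Y/2}$ and $\mathbb E'e^{-X-Y/2}=1$. By Cauchy–Schwarz,
$$p^2\le\mathbb P(E)\,\mathbb E'[\mathbf 1_Ee^{-X+Y/2}]\le\mathbb P(E)\,e^{\beta T/\sigma^2}.$$
The algorithm errs on $E$. □

Our instances have two kinds of arms. A *probe* has profile $(0,b)$ with $b\in\mathbb R^{d-1}$. The *candidates* are the leaves of a tree whose edges $e$ carry vectors $g_e$ in the span of the vectors $b$. The leaf reached by edges $e_1,e_2,\dots$ has profile $(1,\sum_l\tau^lg_{e_l})$. The parameter is $\theta=(\Lambda,\phi)$. Candidates always come first in the stream, and their reference mean is $\Lambda$.

**Lemma 4.** *Suppose there are a root-to-leaf path and a design $\lambda$ on the probes such that, for every path edge $e$ and each sibling $e'$ of $e$,*
$$0<\|g_e-g_{e'}\|_\lambda\le\sqrt{h_0}\,\langle\phi,g_e-g_{e'}\rangle.$$
*For small enough $\tau$ and large enough $\Lambda$, that leaf is the unique best arm and $H\le3h_0$. The cost of pulling a candidate tends to zero with $\tau$.*

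*Proof.* Mix $\lambda$ equally with the uniform design on all arms. For differences of candidates, use only the part of this design on the probes, which does not depend on $\tau$.

Consider a leaf that first leaves the path at depth $l$, taking $e'$ in place of $e$. Subtract its profile from that of the designated leaf and divide by $\tau^l$. The result tends to $(0,g_e-g_{e'})$. So for small $\tau$, its gap is positive and its ratio in the definition of $H$ is at most $2h_0+o(1)$.

For a probe, the numerator of this ratio is at most $8K$, while the gap tends to infinity with $\Lambda$. Finally, candidate means are $\Lambda+O(\tau)$. □

Each family is finite, so we use the same $\tau$ and $\Lambda$ for all its members.

### One and Two Passes

**Theorem 5.** *If $d>s$ and $K\ge N+s$, then $P_1=\infty$.*

*Proof.* Use a tree of depth one with edge vectors $\{\pm1\}^s$. Let the probes be the unit vectors of $\mathbb R^s$, and let $\phi=\omega\in\{\pm1\}^s$. The uniform design on the probes satisfies Lemma 4 with $h_0=s$.

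Just before the first probe, the reference history is independent of $\omega$. So the best arm is absent from memory with probability at least $3/4$. Only candidates have been pulled, so Lemma 3 applies with arbitrarily small $\beta$. □

With two passes, the algorithm could store these $s$ probes. We therefore replace them by a long stream in which the useful probes can be recognized only after they have gone by.

**Theorem 6.** *Let $k\ge1$ and $N_1,\dots,N_k\ge4M$. Put*
$$n_0=s,\qquad n_l=(n_{l-1}+1)N_l,\qquad\eta=\frac{8k\ln\max_lN_l}{d}.$$
*Assume $\eta\le1/2$, $s+k\le d/2$ and $K\ge n_k+N$. Every two-pass algorithm has an instance with $H\le9s$ and error probability at least*
$$p^2\exp\big(-3(2\eta)^kT/\sigma^2\big),\qquad\text{where } p=\tfrac34\prod_{l=1}^k(1-2M/N_l)^{n_{l-1}}.$$
*Hence $P_2\ge(2\eta)^{-k}/(27s)$.*

*Proof.* Let $m=\lfloor(d-1-s)/k\rfloor\ge d/(2k)$ and $\gamma=\eta^{k/2}/(2k)$. For each $l$, there are unit vectors $u_1,\dots,u_{N_l}\in\mathbb R^m$ with $\langle u_i,u_j\rangle^2\le\eta$ for $i\ne j$. Indeed, normalized random sign vectors fail with probability at most $N_l(N_l-1)e^{-\eta m/2}<1$.

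**Step I. Lifting a list.** Let $\mathcal S_0$ list the unit vectors of $\mathbb R^s$. Given $\mathcal S_{l-1}=(v_1,\dots,v_n)$, give each $v_i$ an independent uniform *mark* $J_i\in[N_l]$. The list $\mathcal S_l$ uses $m$ new coordinates and consists of $n+1$ consecutive blocks. Block $i$ contains
$$b_{i,j}=\gamma^{-i}\Big(-\sum_{i'<i}\gamma^{i'}\langle u_{J_{i'}},u_j\rangle v_{i'},\ u_j\Big),\qquad j\in[N_l].$$
Extend a parameter $\phi_{l-1}$ to
$$\phi_l=\Big(\phi_{l-1},\ \sum_{i\le n}\gamma^i\langle v_i,\phi_{l-1}\rangle u_{J_i}\Big).$$
Direct substitution gives
$$b_{i,J_i}-\gamma\, b_{i+1,J_i}=(v_i,0)\qquad(i\le n),\tag{2}$$
$$\langle b_{i,j},\phi_l\rangle=\sum_{i'=i}^n\gamma^{i'-i}\langle u_{J_{i'}},u_j\rangle\langle v_{i'},\phi_{l-1}\rangle.\tag{3}$$

The probes are the entries of $\mathcal S_k$, in order. The candidates are those of Theorem 5, padded with zeros. We take $\phi=\phi_k$, where $\phi_0$ is uniform in $\{\pm1\}^s$. The index $\omega$ consists of $\phi_0$ and all marks.

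By (2), each unit vector of $\mathbb R^s$ is a combination of probes with coefficient $\ell^1$-norm at most $(1+\gamma)^k\le\sqrt3$. Under the design proportional to the absolute coefficients, its norm is at most $\sqrt3$, by Cauchy–Schwarz. Averaging these $s$ designs verifies Lemma 4 with $h_0=3s$.

**Step II. Most probes have small means.** Regard block $i\le n$ as the children of $v_i$, and the entries of block $n+1$ as new roots. This defines a forest whose leaves are the probes.

Set $\pi=1$ on $\mathcal S_0$ and $\pi=0$ on all other roots. The marked child $b_{i,J_i}$ inherits $\pi(v_i)$, and the other children get $\sqrt\eta\,\pi(v_i)$. We claim that
$$|\langle b,\phi_l\rangle|\le\pi(b)+(1-\gamma)^{-l}-1\qquad(b\in\mathcal S_l).$$
This follows by induction from (3), since the terms with $i'>i$ sum to at most $\gamma(1-\gamma)^{-l}$ in absolute value. As $(1-\gamma)^{-k}-1\le2k\gamma$, every probe satisfies
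$$\langle b,\phi\rangle^2\le2\pi(b)^2+2\eta^k.\tag{4}$$

**Step III. The algorithm misses the marked children.** Give every probe reference mean zero. The *checkpoint* of an internal node $v$ is the moment of the first pass when the algorithm moves past the last leaf below $v$.

At that moment, call a child of $v$ *bad* if a leaf below it is in memory, or if its leaves have received more than a $1/M$ fraction of the pulls made below $v$. At most $2M$ children are bad.

Block $i$ depends only on entries and marks with index less than $i$. By induction over the lifts, the mark of $v$ affects only probes that come after the checkpoint of $v$. It is therefore still uniform given the history up to that checkpoint.

Expose the marks in checkpoint order, breaking ties arbitrarily. No marked child is bad with probability at least $\prod_l(1-2M/N_l)^{n_{l-1}}$.

Now stop just before the first probe of the second pass. The whole reference run is independent of $\phi_0$. So with probability at least $p$, no marked child is bad and the best candidate is not in memory.

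**Step IV. Bounding the cost.** On this event, no leaf below a marked child is pulled between its parent's checkpoint and the stopping point. Each marked child thus ends with at most a $1/M$ fraction of its parent's pulls. Induction on height gives
$$\sum_{\text{probe pulls }b}\pi(b)^2\le(1/M+\eta)^kT\le(2\eta)^kT.$$
Choose $\tau$ so that a candidate pull costs at most $\eta^k$. By (4), the total cost is at most $3(2\eta)^kT$. Lemma 3 completes the proof. □

**Remark.** With $N_l=4M$, the factor $p$ is very small, so the bound concerns the error exponent. A superpolynomial loss also holds at constant error. Take $N_l=4kMn_{l-1}$. Then $p\ge3/8$, and $n_l\le8kMn_{l-1}^2$ gives $\max_lN_l\le(8kMs)^{2^k}$. For $M=d^{O(1)}$ and $k=\lfloor\frac12\log_2d\rfloor$, error $1/10$ therefore requires $T\ge d^{\Omega(\ln d)}\sigma^2h$.

### Many Passes

Both remaining constructions share one layout. The stream does not depend on $\omega=(\omega_1,\dots,\omega_B)$, whose components are independent. The probes form layers, which arrive in decreasing order after the candidates.

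*Checkpoint $l$* is the moment in pass $l$ just before layer $l$ is read, and checkpoint 0 is the start. *Period $l$* runs from checkpoint $l$ to checkpoint $l+1$. Layer $l+1$ is never read during period $l$.

Some arms are designated *$l$-key*, as a function of $\omega_1,\dots,\omega_l$. All of layer 1 is 0-key. For $1\le l<B$, the $l$-key arms lie in layer $l+1$. The only $B$-key arm is the best arm.

**Lemma 5.** *Suppose the following hold.*

*(i) The reference means in period $l$ depend on $\omega$ only through $\omega_1,\dots,\omega_l$.*

*(ii) For $l\ge1$, given $\omega_1,\dots,\omega_{l-1}$, each arm is $l$-key with probability at most $1/N$.*

*(iii) Given $\omega_1,\dots,\omega_l$, pulling any arm that is not $l$-key in period $l$ has expected cost at most $\beta$.*

*Then some instance has error probability at least $\frac14e^{-4\beta T/\sigma^2}$.*

*Proof.* By (i), the history up to checkpoint $l$ is independent of $\omega_l,\dots,\omega_B$. By (ii), with probability at least $1-BM/N\ge3/4$, no $l$-key arm is in memory at checkpoint $l$, for any $l$. In that case no $l$-key arm is pulled in period $l$.

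By (iii), the remaining pulls before checkpoint $B$ have expected total cost at most $\beta T$. This cost exceeds $4\beta T$ with probability at most $1/4$. Apply Lemma 3 at checkpoint $B$ with $p=1/2$. □

**Theorem 7.** *If $B\ge2$, $d\ge48Bs^2$ and $K\ge2(8BM)^B$, then*
$$P_B\ge\frac{d}{1152\,B^2s^3}.$$

*Proof.* Let $m=\lfloor(d-1)/B\rfloor\ge d/(2B)$, $\eta=12Bs^2/d\le1/4$ and $\mathcal C=\{\pm1\}^s$. Choose unit vectors $u_{c,i}\in\mathbb R^m$ for $c\in\mathcal C$ and $i\in[s]$, and put $\psi_{c,c'}=\sum_ic'_iu_{c,i}$. We require
$$\big|\langle u_{c'',i},\psi_{c,c'}\rangle-\mathbf 1\{c''=c\}\,c'_i\big|\le\sqrt\eta\qquad\text{for all }c,c',c'',i.\tag{5}$$
For normalized random sign vectors, Hoeffding's inequality bounds each failure probability by $2e^{-\eta m/(2s)}\le2e^{-3s}$. Since $2sN^3e^{-3s}<1$, a valid choice exists.

Layer $l\in[B]$ has its own $m$ coordinates and contains all probes $u_{c,i}$. The tree has depth $B$, and the children of each node are labeled by $\mathcal C$. The root has a fixed label $\omega_0$. An edge at depth $l$ from label $c$ to label $c'$ carries $\psi_{c,c'}$ in layer $l$. There are $N^B+BNs\le2N^B\le K$ arms.

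Let each $\omega_l$ be uniform in $\mathcal C$, and let $\phi$ equal $\psi_{\omega_{l-1},\omega_l}$ on layer $l$. Call the probes $u_{\omega_{l-1},i}$ of layer $l$ *active*.

Take the path $\omega$ and the uniform design on the $Bs$ active probes. Suppose a sibling's label differs from $\omega_l$ in $j$ places. The difference of the edge vectors has norm at most $2j\sqrt{Bs}$. By (5), its inner product with $\phi$ is at least $j$. Lemma 4 gives $H\le12Bs$.

In period $l$, give the $i$-th active probe of each layer $l'\le l$ the reference mean $\omega_{l',i}$. Give all other probes reference mean zero. For $1\le l<B$, let the $l$-key arms be the active probes of layer $l+1$. Conditions (i) and (ii) hold.

By (5), a probe that is not $l$-key costs at most $\eta$, unless it is active in a layer $l'\ge l+2$. That exception has conditional probability $1/N$ and costs at most $9/4$. Candidates cost at most $\eta$ for small $\tau$. So (iii) holds with $\beta=2\eta$, and Lemma 5 gives $P_B\ge1/(8\eta\cdot12Bs)$. □

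This construction multiplies the number of candidates by more than $M$ for each pass. The next one removes that dependence. Its useful probes are determined by which rivals have small gaps, and there are many more sets of rivals than rivals. We take these sets to be graphs of polynomials, as in Nisan and Wigderson (1994).

**Theorem 8.** *Let $q\ge2$ be a power of two. If $d\ge(4B+s)q^6$ and $K\ge16BMq^{8B}$, then*
$$P_B\ge\frac{q}{12s(16B+s)}.$$

*Proof.* **Step I. A gadget.** Let $\mathbb F$ be the field with $q$ elements. Fix a set $\mathcal F$ of $N$ polynomials over $\mathbb F$ of degree less than $s$, including all constants. This is possible because $q\le N\le q^s$. Let $(\chi_{i,x})_{i\in[q],\,x\in\mathbb F}$ be a Hadamard matrix.

The gadget has a unit vector $\mathbf e_j$ for each point $j\in\mathbb F^2$. For each $f\in\mathcal F$, it has a *group* of $q$ probes
$$\sum_{x\in\mathbb F}\chi_{i,x}\,\mathbf e_{(x,f(x))},\qquad i\in[q].$$
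Under the uniform design on this group, $V(\lambda)$ is the coordinate projection onto the graph of $f$.

Let $\psi_f$ equal $0$ on the graph of $f$ and $-\sqrt q$ elsewhere. Let $\psi_{f,x}=\psi_f+\mathbf e_{j^*}$, where $j^*=(x,f(x))$. We use three facts.

(A) Put half the weight of a design $\lambda$ uniformly on group $f$, and half uniformly on the constant groups. Then
$$\|\mathbf e_{j^*}-\mathbf e_j\|_\lambda\le2\langle\psi_{f,x},\mathbf e_{j^*}-\mathbf e_j\rangle\qquad(j\ne j^*).$$
Indeed, on the graph the squared norm is at most $4$ and the gap is $1$. Off the graph, the squared norm is at most $2+2q$ and the gap is $1+\sqrt q$.

(B) Every probe $b$ has $\langle b,\psi_{f,x}\rangle^2\le q^3$.

(C) If $b$ is in a group $f'\ne f$, then $\langle b,\psi_{f,x}-\psi_f\rangle^2=\mathbf 1\{f'(x)=f(x)\}$. For uniform $x$, this has expectation at most $s/q$.

**Step II. The instances.** A *state* is an element of $\mathbb F^4$. Each layer $l\in[B]$ contains four copies of the gadget for every state. Layer $B+1$ contains, for every state, $s$ coordinates with their unit vectors as probes. All these coordinate sets are disjoint, and $1+4Bq^6+sq^4\le d$.

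The root of the tree has state $0$. At depth $l\le B$, an edge leaving a node of state $y$ is a choice of four points $j_1,\dots,j_4\in\mathbb F^2$. It carries $\mathbf e_{j_i}$ in copy $i$ of state $y$ in layer $l$, for each $i\in[4]$. The first coordinates of the four points form the next state. At depth $B+1$, the edges carry the $N$ sign vectors on the coordinates of the current state in layer $B+1$. The number of arms is
$$Nq^{8B}+4BNq^5+sq^4\le2Nq^{8B}\le K.$$

Set $y_0=0$ and $f_1=0$. Draw independent uniform states $y_1,\dots,y_B$, polynomials $f_2,\dots,f_B\in\mathcal F$, and $c\in\{\pm1\}^s$. Put $\omega_l=(y_l,f_{l+1})$ for $l<B$, and $\omega_B=(y_B,c)$. Define $\phi$ as follows.

- On copy $i$ of state $y_{l-1}$ in layer $l\le B$, it equals $\psi_{f_l,\,y_{l,i}}$.
- On state $y_B$ in layer $B+1$, it equals $c$.
- Elsewhere it is zero.

The designated path chooses the points $(y_{l,i},f_l(y_{l,i}))$ at depth $l$, and finally $c$. Let $h_0=16B+s$. Give weight $4/h_0$ to the design from (A) in each of the $4B$ gadgets on this path. Give weight $1/h_0$ to each of the $s$ probes of state $y_B$ in the last layer. By (A) and the triangle inequality, Lemma 4 applies, and $H\le3h_0$.

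**Step III. The reference experiment.** In period $l$, the reference means of the probes come from the parameter that:

- agrees with $\phi$ on layers $1,\dots,l$;
- equals $\psi_{f_{l+1}}$ on the four copies of state $y_l$ in layer $l+1$;
- is zero elsewhere.

For $1\le l<B$, the $l$-key arms are the probes of layer $l+1$ in groups indexed by $f_{l+1}$. Condition (i) holds by construction. Condition (ii) holds because $f_{l+1}$, or $c$ when $l=B$, is uniform over $N$ values.

For (iii), consider an arm that is not $l$-key.

- A probe in layers $1,\dots,l$ costs nothing.
- A probe in layer $l+1$ has expected cost at most $s/q$ by (C), since $y_{l+1}$ is still uniform.
- A probe in a layer $l'\ge l+2$ costs nothing unless its state is $y_{l'-1}$. This has probability $q^{-4}$, and the cost is then at most $q^3$ by (B), or $1$ in the last layer.
- A candidate costs at most $1/q$ for small $\tau$.

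So (iii) holds with $\beta=s/q$. Lemma 5 gives $P_B\ge1/(4\beta\cdot3h_0)$. □

**Remark.** The prefactor in Lemma 5 is $1/4$. Theorems 7 and 8 therefore also bound the budget needed for constant error probability.

### Proofs of the Main Theorems

*Proof of Theorem 1.* The upper bounds are Theorem 3(a) and (b). For the lower bounds, note that $s=O(\ln d)$. Theorem 5 handles $B=1$, and Theorem 7 handles $3\le B\le\sqrt d$. For $B=2$, apply Theorem 6 with $N_l=4M$ and $k=\lfloor d/(16e\ln(4M))\rfloor$. Then $2\eta\le1/e$, so $\bar P_2\ge e^k/(27s)$. □

*Proof of Theorem 2.* Put $x=\ln K/\ln P$, so that $x\ge26$. With $r=\lceil4.5x\rceil$, Theorem 4 gives $P_{r+2}\le4096P^{8/9}\le P$ for large $K$. Also $r+2\le5x$.

Conversely, let $B\le x/50$, and choose a power of two $q\in[P^2,2P^2)$. Then $q^{8B}\le P^{24B}\le K^{0.48}$, so $16BMq^{8B}\le K$ for large $K$. Both $B$ and $s$ are $O(\ln K)$, so $(4B+s)q^6\le P^{13}\le d$. Theorem 8 gives $P_B=\Omega(P^2/\ln^2K)$. This exceeds $P$ for large $K$, because $P\ge\ln^3K$. □

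## Conclusion

With three passes and memory independent of the stream length, a streaming algorithm comes within a factor $O(d)$ of the optimal design for every instance. With polynomial arm memory, two passes lose a nearly exponential factor, and no constant number of passes removes the factor $d$. When profiles can be recorded and $h$ is given, reaching price $P$ takes $\Theta(\ln K/\ln P)$ passes in the range of Theorem 2. The exact dependence on $B$ in Theorem 1 and the optimal constant in Theorem 2 remain open.
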